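# Multi-agent deployment with several leaders: gain and delay margins independent of the diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the deployment of a ring of first-order agents onto a closed curve, modeled by a linear heat equation with diffusion gain $a$. The ring is divided into arcs of arbitrary lengths. A leader at the midpoint of each arc broadcasts its displacement to that arc, where it is fed back with a gain $K$ common to all arcs. Existing stability conditions ask for large diffusion or short arcs. We show that neither is needed. Without delay, every decay rate below $\min\{K,a\pi^2/\Delta^2\}$ is achieved, where $\Delta$ is the length of the longest arc. For constant delays bounded by $\tau_M$, stability holds for all $a$, all partitions and all such delays if and only if $K\tau_M<\kappa$, where $\kappa\approx1.44$ is explicit. The margin of a single leader is $\pi/2$, so a second leader can destroy a stable deployment. For asynchronous time-varying delays, $K\tau_M\le6/5$ suffices. For a finite ring with groups of odd sizes and central leaders, $K\tau_M<1/2$ suffices.

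## I. Introduction

A large group of agents with nearest-neighbor coupling can be described by one partial differential equation (PDE). Stability conditions obtained in this way do not depend on the number of agents. Relative measurements fix a formation only up to a translation, so some agents, the leaders, must also measure their absolute displacement.

Wei, Fridman, Selivanov and Johansson [1] deploy a ring onto a closed curve with one leader, which broadcasts its displacement to all agents. They remark that several leaders, each in the middle of its own arc, would permit a smaller diffusion gain. We ask whether there is a price: *can additional leaders destabilize the deployment, and which gains and delays are safe however the ring is divided?* With one leader, the control acts only on the spatial mean. With several, it jumps at the ends of the arcs, excites the other modes and is not self-adjoint.

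The closest earlier work is as follows. Feedback of point measurements through piecewise constant shape functions was studied by Fridman and Blighovsky [2] and by Azouani and Titi [3]. It was applied to deployment in [1], [4] and, with several leaders, by Terushkin and Fridman [5]. These papers give sufficient conditions in which diffusion must dominate the interpolation error. For example, [1] requires $a\ge K^2/(K-\delta)$ for the decay rate $\delta$, and [3, (24)] requires $a\ge\mathrm{const}\cdot K\Delta^2$. In return, [2], [3], [5] allow nonlinearities, which we do not treat. Arbitrarily large gains are covered in [6] for finite element schemes whose feedback term is symmetric by construction. With nodal data for the 2D Navier–Stokes equations, failure at large gain was observed numerically in [7]. Exact delay margins are known for symmetric consensus networks with a uniform delay, which split into scalar modes [8].

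Our main contribution is to remove every restriction involving the diffusion, the number of arcs and their lengths, for the linear model with midpoint leaders and a common gain.

- Without delay the gain margin is infinite, and the bound on the decay rate is attained (Theorem 4).
- For constant delays we find the exact margin valid for all diffusion gains and partitions (Theorem 7).
- For time-varying delays we prove the margin $6/5$ (Theorem 9). We do not determine the exact value, which lies between $6/5$ and $\kappa<1.447$.

The proofs rest on a balance of fluxes between the arcs. Two ideas are borrowed. Certifying a heterogeneous network by one half-plane per frequency is in the spirit of Lestas and Vinnicombe [9]. Time-varying delays are handled by the small-gain method [10], with the two-term approximation of [11].

Section II recalls two tools, and Section III states the problem. Section IV treats the delay-free case. Sections V and VI treat constant and time-varying delays, and Section VI also covers the finite ring. Section VII gives examples, and Section VIII concludes.

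**Notations.** $\mathcal L_2$, $\mathcal H^1$ and $\mathcal H^2$ are the Lebesgue and Sobolev spaces of $2\pi$-periodic functions. The imaginary unit is $i$, and $\arg$ is the principal argument. Constants denoted by $C$ may depend on the parameters of the system, but not on the initial data.

## II. Preliminaries

Put $S(\mu)=\sinh\sqrt\mu/\sqrt\mu$, $Q(\mu)=\cosh\sqrt\mu$ and $R=S/Q$. The functions $S$ and $Q$ are entire and have no zeros with $\operatorname{Re}\mu>-\pi^2/4$. The half-angle formula gives

$$Q(\mu)-1=\tfrac12\,\mu\,S(\mu)R(\mu/4).\tag{1}$$

**Lemma 1** (partial fractions of $\tanh$). *One has*

$$R(\mu)=\sum_{n\ge0}\frac{2}{\mu+(n+\frac12)^2\pi^2}.$$

*Hence $\operatorname{Re}R(\mu)>0$ for $\operatorname{Re}\mu>-\pi^2/4$. If also $\operatorname{Im}\mu\ge0$, then $\operatorname{Im}R(\mu)\le0$.*

**Lemma 2** (maximal regularity [12], [13]). *Let $A$ have compact resolvent and generate an analytic semigroup on a Hilbert space $X$. Suppose its eigenvalues satisfy $\operatorname{Re}\lambda\le-\delta_0$, and let $V=[X,D(A)]_{1/2}$. For every $\delta<\delta_0$, the solutions of $\dot v=Av+F$ satisfy*

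$$\sup_{t\ge0}\mathrm e^{\delta t}\|v(t)\|_V\le C\big(\|v(0)\|_V+\|\mathrm e^{\delta t}F\|_{L^2(0,\infty;X)}\big).$$

## III. Problem formulation

Agents $\dot z_n=u_n\in\mathbb R^3$, $n=1,\dots,N$, are to reach the points $\gamma(nh)$ of a closed $C^2$ curve, where $h=2\pi/N$. They form $m$ groups of consecutive agents, and group $j$ has the leader $n_j$. We use the protocol of [1] with one broadcast per group. The errors $e_n=z_n-\gamma(nh)$ then obey

$$\dot e_n=a\,\frac{e_{n-1}-2e_n+e_{n+1}}{h^2}-Ke_{n_j}(t-\tau_j(t)),\qquad n\text{ in group }j.\tag{2}$$

Indices are taken modulo $N$, and $a,K>0$. The delays $\tau_j(t)\in[0,\tau_M]$ are measurable, which includes asynchronous sampling. The three coordinates decouple, so we take the error to be scalar.

For the PDE model, let $0=\xi_0<\dots<\xi_m=2\pi$. The arc $\Omega_j=[\xi_{j-1},\xi_j)$ has length $2\ell_j$, midpoint $x_j$ and indicator $\chi_j$. The error satisfies

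$$e_t=ae_{xx}-K\sum_{j=1}^m\chi_j(x)\,e(x_j,t-\tau_j(t))\tag{3}$$

with periodic boundary conditions. The case $m=1$ is the system of [1], and two equal arcs give the example in [1, Remark 2]. We write

$$\Delta=2\max_j\ell_j,\qquad\delta_0=\min\{K,\ a\pi^2/\Delta^2\}.$$

Define $\mathcal Bf=\sum_jf_j\chi_j$ and $\mathcal C\phi=(\phi(x_j))_j$. On $\mathbb C^m$ we use the inner product $\langle f,y\rangle=\sum_j2\ell_jf_j\bar y_j$ and its norm.

The operator $\mathcal C$ is bounded on $\mathcal H^1$, and the heat semigroup maps $\mathcal L_2$ to $\mathcal H^1$ with norm $O(t^{-1/2})$ as $t\to0$. By the contraction principle, each history in $C([-\tau_M,0];\mathcal H^1)$ therefore defines a unique global mild solution. We call (3) *exponentially stable with decay rate* $\delta>0$ if

$$\|e(\cdot,t)\|_{\mathcal H^1}\le C\mathrm e^{-\delta t}\max_{-\tau_M\le s\le0}\|e(\cdot,s)\|_{\mathcal H^1}.$$

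**Remark 1.** For $m=1$, the mean-free part of $e$ solves the uncontrolled heat equation. The mean solves $\dot x=-Kx(t-\tau)$ with a decaying input. So the supremum of the delay-free decay rates is $\min\{K,a\}$, and a constant delay is tolerated exactly when $K\tau<\pi/2$ [14]. This reduction fails for $m\ge2$.

## IV. PDE-based deployment

All our stability results for (3) use the following identity.

**Lemma 3.** *Let $\phi\in\mathcal H^2$, $\lambda\in\mathbb C$ and $f\in\mathbb C^m$ satisfy*

$$\lambda\phi-a\phi''=\mathcal Bf.\tag{4}$$

*Put $y=\mathcal C\phi$, $u=\lambda y-f$, $b_j=\phi'(x_j)$, $\mu_j=\lambda\ell_j^2/a$, $S_j=S(\mu_j)$ and $Q_j=Q(\mu_j)$. Then*

$$\sum_j2\ell_j\Big[u_jS_j\,\overline{\Big(y_j+u_j\frac{Q_j-1}{\lambda}\Big)}+a|b_j|^2Q_j\bar S_j\Big]=0,\tag{5}$$

*where the quotient is extended continuously to $\lambda=0$. If $y=u=b=0$, then $\phi=0$.*

*Proof.* With $s^2=\lambda/a$ and $|x|\le\ell_j$, equation (4) gives

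$$\phi(x_j+x)=y_j+u_j\frac{\cosh sx-1}{\lambda}+b_j\frac{\sinh sx}{s}.$$

In the increment of $a\phi'\bar\phi$ across $\Omega_j$, the cross terms between the even and odd parts of $\phi$ cancel. What remains is the $j$th term of (5). The increments sum to zero by periodicity. ∎

**Theorem 4.** *Let $\tau_j\equiv0$. For all $a,K>0$ and every partition, (3) is exponentially stable with any decay rate $\delta<\delta_0$. No rate above $\delta_0$ is possible if $K\Delta^2\le\pi^2a$, or if the arcs are equal and $m$ is even.*

*Proof.* The operator $\mathcal{BC}$ is bounded from $\mathcal H^1$ to $\mathcal L_2$. Hence $A=a\partial_x^2-K\mathcal{BC}$, with domain $\mathcal H^2$, has compact resolvent and generates an analytic semigroup. By Lemma 2, it suffices to exclude eigenvalues with $\operatorname{Re}\lambda>-\delta_0$.

For such an eigenvalue, $\operatorname{Re}\mu_j>-\pi^2/4$, $f=-Ky$ and $u=(\lambda+K)y$. Thus

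$$(\lambda+K)\Big(y_j+u_j\frac{Q_j-1}{\lambda}\Big)=u_j\Big(Q_j+K\frac{Q_j-1}{\lambda}\Big).$$

Conjugate (5), multiply by $\lambda+K$ and use (1). This gives

$$\sum_j\ell_j\Big[|u_jS_j|^2\Big(\frac1{R(\mu_j)}+\frac{K\ell_j^2}{2a}R(\mu_j/4)\Big)+a|b_jQ_j|^2(\lambda+K)R(\mu_j)\Big]=0.$$

By Lemma 1, the coefficient of $|u_jS_j|^2$ has positive real part. Also, $(\lambda+K)R(\mu_j)$ is a positive combination of quotients $(\lambda+K)/(\lambda+\alpha)$ with $\alpha\ge a\pi^2/\Delta^2$. Each quotient has positive real part, because

$$(\operatorname{Re}\lambda+K)(\operatorname{Re}\lambda+\alpha)+(\operatorname{Im}\lambda)^2>0.$$

Hence $u=b=0$. Then $y=0$ and $\phi=0$.

For the last claim, constants are eigenfunctions with eigenvalue $-K$. For an even number of equal arcs, $\cos(mx/2)$ vanishes at all leaders and has the eigenvalue $-a\pi^2/\Delta^2$. ∎

**Remark 2.** Two equal arcs give the optimal rate $\min\{K,a\}$, the same as one leader. The benefit of more leaders appears for $m\ge3$ equal arcs, where $\delta_0=\min\{K,am^2/4\}$.

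## V. Network-based deployment: constant delays

We first reduce stability to the frequency domain, in a form that also serves Section VI. Suppose $\tau_j(t)\in[\alpha_j,\beta_j]\subset[0,\beta]$, and let $T=\max_j(\beta_j-\alpha_j)$. Put

$$D(\lambda)=\operatorname{diag}\Big(\frac{\mathrm e^{-\lambda\alpha_j}+\mathrm e^{-\lambda\beta_j}}2\Big),\qquad P_\rho(\lambda)=\lambda-a\partial_x^2+K\mathcal BD(\rho\lambda)\mathcal C,\quad0\le\rho\le1.$$

The operator $P_\rho(\lambda):\mathcal H^2\to\mathcal L_2$ is Fredholm of index zero. We call $\lambda$ a *root* of $P_\rho$ if this operator is not invertible. Roots come in conjugate pairs. Zero is never a root, by Theorem 4 and $D(0)=I$. Away from the roots, put $H_\rho(\lambda)=\mathcal CP_\rho(\lambda)^{-1}\mathcal B$.

**Lemma 5.**

*(i) If no $P_\rho$ has an imaginary root, then $P_1$ has no root with $\operatorname{Re}\lambda\ge-\delta$, for some $\delta>0$.*

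*(ii) Let $0<\delta<\delta_0$, and let $P_1$ have no root with $\operatorname{Re}\lambda\ge-\delta$. Then $M=\sup_{\operatorname{Re}\lambda=-\delta}\|\lambda H_1(\lambda)\|$ is finite. If $\frac12KT\mathrm e^{\delta\beta}M<1$, then (3) is exponentially stable with decay rate $\delta$.*

*Proof.* For $\lambda\notin(-\infty,0]$, let $G(\lambda)=\mathcal C(\lambda-a\partial_x^2)^{-1}\mathcal B$. The resolvent is convolution on $\mathbb R$ with $\mathrm e^{-s|x|}/(2as)$, where $s=\sqrt{\lambda/a}$. This kernel has $L^1$ norm $1/(a|s|\operatorname{Re}s)$. So $G(\lambda)=O(1/|\lambda|)$ at infinity in every half-plane $\operatorname{Re}\lambda\ge-\delta$.

Off $(-\infty,0]$, the roots are the zeros of $\det(I+KG(\lambda)D(\rho\lambda))$, and $H_\rho=(I+KG(\lambda)D(\rho\lambda))^{-1}G(\lambda)$. Thus the roots in such a half-plane are bounded uniformly in $\rho$. If there are none, $(1+|\lambda|)H_\rho(\lambda)$ is bounded there.

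(i) The pairs $(\lambda,\rho)$ in which $\lambda$ is a root with $\operatorname{Re}\lambda\ge0$ form a compact set that avoids the imaginary axis. By Rouché's theorem, the number of zeros of the determinant in the right half-plane does not depend on $\rho$. It is zero at $\rho=0$ by Theorem 4. Compactness of the set of roots with $\operatorname{Re}\lambda\ge-1$ now gives $\delta$.

(ii) Let $e^0$ have the same history as $e$ and solve the delay-free equation for $t>0$. Put $v=e-e^0$ and $y=\mathcal Cv$, both extended by zero for $t\le0$. Then

$$v_t=av_{xx}-K\sum_j\chi_j\frac{y_j(t-\alpha_j)+y_j(t-\beta_j)}2+\mathcal B(d+Kp),$$

where

$$d_j=K\big[e^0(x_j,t)-e^0(x_j,t-\tau_j(t))\big],\qquad p_j=\frac{y_j(t-\alpha_j)+y_j(t-\beta_j)}2-y_j(t-\tau_j(t)).$$

Write $\|p\|_{\delta,t}^2=\int_0^t\mathrm e^{2\delta s}\|p(s)\|^2ds$. The transfer function from $d+Kp$ to $y$ is $H_1$. By causality and the Paley–Wiener theorem, $y$ is locally $H^1$ and

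$$\|\dot y\|_{\delta,t}\le M\|d+Kp\|_{\delta,t}.$$

Since $|p_j(t)|\le\frac12\int_{\alpha_j}^{\beta_j}|\dot y_j(t-s)|\,ds$, Minkowski's inequality gives $\|p\|_{\delta,t}\le\frac12T\mathrm e^{\delta\beta}\|\dot y\|_{\delta,t}$. Hence $\|\dot y\|_{\delta,\infty}\le C\|d\|_{\delta,\infty}$. By Theorem 4, $\|d\|_{\delta,\infty}$ is bounded by a multiple of the norm of the history.

Finally, $\dot v=Av+\mathcal BF$ with $F_j=d_j+K[y_j(t)-y_j(t-\tau_j(t))]$. The norm $\|F\|_{\delta,\infty}$ obeys a bound of the same kind, and Lemma 2 completes the proof. ∎

The delay margin is determined by a spiral. For $r>0$, put

$$\Gamma(r)=\cosh((1+i)r),\qquad g(r)=1-\frac1{\Gamma(r)},\qquad k(r)=\frac{\pi/2+\arg g(r)}{|g(r)|},$$

and define

$$\kappa=\inf_{r>0}k(r).\tag{6}$$

Since $|\Gamma|^2=(\cosh2r+\cos2r)/2>1$, we have $|\arg g|<\pi/2$. Numerical evaluation gives $\kappa\approx1.440$, near $r=2.89$. The proofs use only the following bounds.

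**Lemma 6.** *The range of $k$ is $[\kappa,\infty)$, and*

$$1.39<\kappa\le k(\pi)=\frac{\pi/2}{1+1/\cosh\pi}<1.447.$$

*Proof.* As $r\to0$ we have $g\sim ir^2$, so $k\to\infty$. As $r\to\infty$ we have $k\to\pi/2>k(\pi)$. This proves everything except the lower bound.

For $|\theta|<\pi/2$ one has $\frac\pi2+\theta\ge\frac\pi2\cos\theta+\sin\theta$. Indeed, the difference vanishes at $0$, and its derivative $\sin\theta\,(\frac\pi2+\tan\frac\theta2)$ has the sign of $\theta$. Take $\theta=\arg g$, and use $1/g=1+1/(\Gamma-1)$ and $|\Gamma-1|=\cosh r-\cos r$. This gives

$$k(r)-\frac\pi2\ge\operatorname{Re}\frac{\pi/2+i}{\Gamma-1}=\frac{\frac\pi2(\cosh r\cos r-1)+\sinh r\sin r}{(\cosh r-\cos r)^2}.$$

We bound the right side on three intervals.

- On $[0,\pi/2]$, the numerator and its derivative vanish at $0$. Its second derivative $2\cosh r\cos r-\pi\sinh r\sin r$ changes sign once, from positive to negative. The numerator is positive at $\pi/2$, so it is nonnegative throughout.
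- On $[\pi/2,2.95]$, the function $\sinh r\sin r$ is concave and exceeds $\pi/2$ at both ends. The fraction is therefore at least $-\frac\pi2x/(1+x)^2$, where $x=|\cos r|/\cosh r\le\sqrt2\,\mathrm e^{-3\pi/4}<0.135$. This exceeds $-0.17$.
- For $r\ge2.95$ we have $|\Gamma-1|>10.5$, so the fraction exceeds $-0.18$.

Thus $\kappa\ge\pi/2-0.18>1.39$. ∎

**Theorem 7.** *Let the delays be constant.*

*(i) If $K\tau_j<\kappa$ for every $j$, then (3) is exponentially stable for every $a>0$ and every partition.*

*(ii) Let the arcs be equal, let $m$ be even, and let $\tau_j=\tau$ with $K\tau\ge\kappa$. Then, for some $a>0$, (3) has a nonzero time-periodic solution.*

*Proof.* (i) The delays $\rho\tau_j$ satisfy the same hypothesis. By Lemma 5 with $T=0$, it therefore suffices to show that $P_1(i\omega)\phi=0$ with $\omega>0$ implies $\phi=0$.

*Step 1: the flux identity on the imaginary axis.* Put $r_j=\ell_j\sqrt{\omega/(2a)}$ and $\nu=\omega/K$. In Lemma 3,

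$$Q_j=\Gamma(r_j),\qquad S_j=\frac{\Gamma'(r_j)}{2ir_j},\qquad u_j=(i\omega+K\mathrm e^{-i\omega\tau_j})\,y_j.$$

The factor multiplying $y_j$ is nonzero because $K\tau_j<\pi/2$. Define

$$\sigma_j=\frac1{1+i\nu\,\mathrm e^{i\nu K\tau_j}},\qquad\Phi(r,\sigma)=\Gamma'(r)\,\overline{(\Gamma(r)-\sigma)}.$$

Then $y_j=u_j(1-\sigma_j)/(i\omega)$. Since $\ell_j/r_j$ does not depend on $j$, (5) becomes

$$\sum_j\Big[|u_j|^2\,\Phi(r_j,\sigma_j)+a\omega|b_j|^2\,i\,\overline{\Phi(r_j,0)}\Big]=0.\tag{7}$$

A direct computation gives

$$2\Phi(r,0)=(\sinh2r-\sin2r)+i(\sinh2r+\sin2r).\tag{8}$$

So $i\overline{\Phi(r,0)}$ has positive real and imaginary parts. We show that all $\Phi(r_j,\sigma_j)$ have positive real parts if $\nu\le1$, and positive imaginary parts if $\nu>1$. In either case (7) forces $u=b=0$, hence $y=0$ and $\phi=0$. Below we fix $j$ and write $q=K\tau_j$ and $\sigma=\sigma_j$.

*Step 2: $\nu\le1$.* Here $\theta=\nu q$ lies in $[0,k(\pi))$, and $1/\sigma=1-\nu\sin\theta+i\nu\cos\theta$. Hence $\sigma=\sigma'-i\sigma''$ with $\sigma',\sigma''>0$. Moreover,

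$$|1/\sigma|=|\mathrm e^{-i\theta}+i\nu|\ge\cos k(\pi)>0.124,$$

so $\sqrt2|\sigma|<11.46$. Write $\Gamma'=-X+iY$, where

$$X=\cosh r\sin r-\sinh r\cos r,\qquad Y=\cosh r\sin r+\sinh r\cos r.$$

Then

$$\operatorname{Re}\Phi(r,\sigma)=\tfrac12(\sinh2r-\sin2r)+\sigma'X+\sigma''Y.$$

We have $X\ge0$ on $[0,\pi]$, since $X(0)=0$ and $X'=2\sinh r\sin r$. There are three cases.

- For $0<r\le3\pi/4$, also $Y\ge0$, so $\operatorname{Re}\Phi>0$.
- For $r=3\pi/4+x$ with $0\le x\le\pi/4$, we have $\sin2r\le0$ and $Y\ge-\sqrt2\,x\sinh r$. Thus $\operatorname{Re}\Phi\ge\sinh r\,(\cosh r-11.46x)$. This is positive because $\cosh r>5\mathrm e^x>13x$.
- For $r\ge\pi$, we use $|\Gamma'|\le\sqrt2\cosh r$ and $\sinh\pi>11.54$. They give $\operatorname{Re}\Phi\ge\cosh r\,(\sinh r-11.46)-\frac12>0$.

*Step 3: $\nu>1$.* Keep $q$ fixed, and regard $\sigma$ as a continuous function of $\nu\in(1,\infty]$ with $\sigma(\infty)=0$. The number $(1-\sigma)^{-1}=1+\mathrm e^{-i\nu q}/(i\nu)$ has positive real part, so $\operatorname{Re}\sigma<1$.

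Let $J(r,\nu)=\operatorname{Im}\Phi(r,\sigma(\nu))$, and suppose that $J(r,\nu_0)\le0$ for some $r>0$ and $\nu_0>1$. Uniformly in $\nu\in[\nu_0,\infty]$,

$$J=2r(1-\operatorname{Re}\sigma)+O(r^3)\quad(r\to0),\qquad J=\tfrac14\mathrm e^{2r}+O(\mathrm e^r)\quad(r\to\infty).$$

Also $J(r,\infty)>0$ by (8). So there is a largest $\nu<\infty$ for which $J(\cdot,\nu)$ is not everywhere positive. For this $\nu$, the function $J(\cdot,\nu)$ is nonnegative and has a zero $r_0>0$.

At $r_0$ we have $J=\partial_rJ=0$. This says that both $\Gamma'\,\overline{(\Gamma-\sigma)}$ and $\Gamma''\,\overline{(\Gamma-\sigma)}$ are real. But $\Gamma''=2i\Gamma$, so $\Gamma''\,\overline{\Gamma'}=2i\overline{\Phi(r_0,0)}$, which is not real by (8). Hence $\sigma=\Gamma(r_0)$, that is,

$$g(r_0)=-i\nu\,\mathrm e^{i\nu q}.$$

It follows that $\nu=|g(r_0)|$ and $\nu q\equiv\pi/2+\arg g(r_0)\pmod{2\pi}$. The right side lies in $(0,\pi)$ and $\nu q\ge0$. Therefore $q\ge k(r_0)\ge\kappa$, a contradiction.

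(ii) By Lemma 6, choose $r$ with $k(r)=K\tau$. Put $\ell=\pi/m$, $\omega=K|g(r)|$ and $a=\omega\ell^2/(2r^2)$. Define

$$\phi(x_j+x)=(-1)^j\Big[1-\frac{\cosh((1+i)rx/\ell)}{\Gamma(r)}\Big],\qquad|x|\le\ell.\tag{9}$$

This function vanishes at the ends of the arcs, and its one-sided derivatives agree there. So $\phi\in\mathcal H^2$. On $\Omega_j$ we have $i\omega\phi-a\phi''=(-1)^ji\omega$ and $\phi(x_j)=(-1)^jg(r)$. Since $\omega\tau=\pi/2+\arg g(r)$, we get $K\mathrm e^{-i\omega\tau}g(r)=-i\omega$. Hence $\operatorname{Re}(\mathrm e^{i\omega t}\phi)$ solves (3). ∎

**Remark 3** (arbitrarily placed leaders). Suppose the leaders sit at arbitrary points $\xi_j$, every agent uses the *nearest* leader, and all delays equal one constant $\tau\ge0$. Let $\phi$ be a characteristic function of this system at $\lambda$. Multiply its equation by $-\psi'$, where $\psi\in\mathcal H^2$, and integrate by parts. The nearest-leader interpolant of $\phi$ jumps by $\int_{\Omega_j}\phi'$ at $x_j$, so we obtain

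$$\int_0^{2\pi}\phi'\,P_1(\lambda)\psi\,dx=0.$$

If $\phi'\ne0$, then $P_1(\lambda)$ is not onto. If $\phi$ is constant, then $P_1(\lambda)\phi=0$. So every root of this system is a root of $P_1$. The proof of Lemma 5(ii) uses the midpoints only through the delay-free decay estimate. Hence the decay estimate of Theorem 4, and Theorem 7(i) with a common delay, hold for the nearest-leader rule. Here $\Delta$ is the largest gap between leaders.

## VI. Network-based deployment: time-varying delays

For time-varying delays we need a quantitative form of (5). Put $w=\frac12-i$, so that $|w|=\sqrt5/2$.

**Lemma 8.** *There is an absolute constant $\eta>0$ with the following property. If $\operatorname{Im}\lambda\ge0$ and $-\eta a\pi^2/\Delta^2\le\operatorname{Re}\lambda\le0$, then every solution of (4) satisfies*

$$\operatorname{Re}\big(w\langle f,y\rangle\big)\ge\big[\operatorname{Re}(w\lambda)-0.126\,|\lambda|\big]\,\|y\|^2.$$

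*Proof.* We take $\eta\le4/\pi^2$. Then every $\mu_j$ lies in the half-strip $\Sigma=\{-1\le\operatorname{Re}\mu\le0,\ \operatorname{Im}\mu\ge0\}$. Add (5) to the identity $\langle f,y\rangle-\lambda\|y\|^2=-\langle u,y\rangle$ and use (1). This gives

$$\langle f,y\rangle-\lambda\|y\|^2=\sum_j2\ell_j\Big[u_j(S_j-1)\bar y_j+\frac{\ell_j^2}{2a}|u_jS_j|^2\,\overline{R(\mu_j/4)}+a|b_jQ_j|^2\,\overline{R(\mu_j)}\Big].$$

By Lemma 1, $\operatorname{Re}(w\bar R)>0$ on $\Sigma$. Multiply by $w$, take real parts, drop the last term and minimize over $u_j$. The $j$th bracket then contributes at least $-|\lambda|E(\mu_j)|y_j|^2$, where

$$E(\mu)=\frac{5\,|1-1/S(\mu)|^2}{8\,|\mu|\operatorname{Re}\big(w\overline{R(\mu/4)}\big)},\qquad E(0)=0.$$

The function $E$ is continuous on $\Sigma$ and is $O(|\mu|^{-1/2})$ at infinity, so it is uniformly continuous. Since $|\operatorname{Re}\mu_j|\le\eta\pi^2/4$, it suffices to prove $E\le1/8$ on the imaginary axis.

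Let $\mu=ix/2$ with $x>0$. By (1),

$$E=\frac{5|S-1|^2}{8\operatorname{Re}[(2+i)S(\bar Q-1)]}.$$

So we must show that

$$W(x)=\operatorname{Re}[(2+i)S(\bar Q-1)]-5|S-1|^2\ge0.$$

We have

$$S=\sum_{n\ge0}\frac{(ix/2)^n}{(2n+1)!},\qquad S\bar Q=\frac{\sinh\sqrt x+i\sin\sqrt x}{(1+i)\sqrt x},\qquad|S|^2=\frac{\cosh\sqrt x-\cos\sqrt x}{x}.$$

Expanding gives $W=\sum_{n\ge1}W_nx^n/(2n+1)!$, where

$$W_n=\begin{cases}1+(-1)^{(n-1)/2}\,2^{-n},&n\text{ odd},\\[2pt]2-\dfrac5{n+1}+8\,(-1/4)^{n/2},&n\text{ even}.\end{cases}$$

Only $W_2=-5/3$ is negative. Keeping four terms,

$$\frac{W(x)}x\ge\frac14-\frac x{72}+\frac{x^2}{5760}+\frac{x^3}{241920}\ge\frac1{28}+\frac x{630}>0.$$

The second inequality compares the cubic, which is convex for $x\ge0$, with its tangent at $x=24$. ∎

**Theorem 9.** *There is an absolute constant $c>0$ such that, if*

$$K\tau_M\le6/5,$$

*then (3) is exponentially stable with decay rate $c\,\delta_0$, for every $a>0$, every partition and all measurable delays $\tau_j(t)\in[0,\tau_M]$. Moreover, for fixed $a$, $K$ and partition, any decay rate $\delta<\delta_0$ is achieved when $\tau_M$ is small enough.*

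*Proof.* Take $c=\min\{\eta,10^{-3}\}$ and $\delta=c\delta_0\le cK$. We apply Lemma 5 with $\alpha_j=0$ and $\beta_j=\beta=T=6/(5K)$. Then $D(\lambda)=(1+\mathrm e^{-\lambda T})/2$ is scalar.

We first claim that

$$\sin\theta-\tfrac12(1+\cos\theta)-\tfrac13\theta\le-0.006\qquad(\theta\ge0).\tag{10}$$

On $[0,\pi/2]$ the left side increases to $\frac12-\frac\pi6<-0.0235$. At $\theta=\pi/2+x$ with $0\le x\le1$, it is at most $-0.0235+x/6-0.4x^2<-0.006$. For larger $\theta$ it is at most $(\sqrt5-1)/2-0.85$. This proves (10). Taking $\theta=\rho\omega T$ gives

$$K\operatorname{Re}\big(wD(i\rho\omega)\big)\ge0.003K-\omega/5\qquad(\omega\ge0,\ 0\le\rho\le1).$$

Now let $-\delta\le\operatorname{Re}\lambda\le0$ and $\omega=\operatorname{Im}\lambda\ge0$. Then

$$\operatorname{Re}(w\lambda)\ge|\lambda|-\tfrac32cK,\qquad|D(\rho\lambda)-D(i\rho\omega)|\le\tfrac12(\mathrm e^{6c/5}-1)\le c.$$

Suppose $P_\rho(\lambda)\phi=\mathcal Bd$. Then (4) holds with $f=d-KD(\rho\lambda)y$. Lemma 8 yields

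$$\frac{\sqrt5}2\|d\|\,\|y\|\ge\Big[(1-0.126-0.2)|\lambda|+\Big(0.003-\frac{3+\sqrt5}2\,c\Big)K\Big]\|y\|^2\ge0.674\,|\lambda|\,\|y\|^2.\tag{11}$$

If $d=0$ and $\lambda\ne0$, then $y=0$. Hence $A\phi=\lambda\phi$, and $\phi=0$ by Theorem 4. So no $P_\rho$ has a root in the strip $-\delta\le\operatorname{Re}\lambda\le0$. By Lemma 5(i), $P_1$ has none with $\operatorname{Re}\lambda\ge-\delta$.

By (11) and conjugation, $M\le\sqrt5/1.348<1.66$. Therefore

$$\tfrac12KT\mathrm e^{\delta T}M<0.6\cdot\mathrm e^{0.0012}\cdot1.66<1,$$

and Lemma 5(ii) proves the first claim.

For the second, fix $\delta<\delta_0$ and take $\alpha_j=0$, $\beta_j=\tau_M$. By Theorem 4 and the proof of Lemma 5, $\|\lambda H_0(\lambda)\|$ has a finite bound $M_0$ on $\operatorname{Re}\lambda\ge-\delta$. In this half-plane, $|D(\lambda)-1|\le\frac12|\lambda|\tau_M\mathrm e^{\delta\tau_M}$. The equation $P_1(\lambda)\phi=\mathcal Bd$ implies

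$$y=H_0\big(d-K(D-1)y\big).$$

If $K\tau_M\mathrm e^{\delta\tau_M}M_0<1$, it follows that $P_1$ has no root in the half-plane and that $M\le2M_0$. Lemma 5(ii) applies again. ∎

A weaker margin holds for the agents themselves, with no continuum approximation. Its proof shows why the midpoint matters.

**Theorem 10.** *Let $N\ge3$. Suppose each group has an odd number of agents and is led by its middle agent. If $K\tau_M<1/2$, then (2) is exponentially stable for every $a>0$ and all measurable delays $\tau_j(t)\in[0,\tau_M]$.*

*Proof.* Let $L$ be the symmetric, negative semidefinite coupling matrix in (2). Let $\mathcal Bf$ equal $f_j$ on group $j$, and weight $\mathbb C^m$ by the group sizes, so that $\mathcal B$ is an isometry. Suppose $\lambda\phi-L\phi=\mathcal Bf$ with $\operatorname{Re}\lambda\ge0$. Put $y_j=\phi_{n_j}$ and $v=L\phi$. Expanding $\|\lambda\phi-v\|^2$ gives $\|v\|\le\|f\|$.

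If both neighbors of agent $n$ belong to its group, then $(Lv)_n=\lambda v_n$. Hence

$$(L|v|^2)_n\ge2\operatorname{Re}\big(\bar v_n(Lv)_n\big)\ge0.$$

So $|v|^2$ is convex along each group, and its middle value is at most its mean over the group. Since $v_{n_j}=\lambda y_j-f_j$, we obtain

$$\|\lambda y-f\|\le\|f\|.\tag{12}$$

First let $f=-Ky$. If $\lambda\ne0$, then $|\lambda+K|>K$, so (12) gives $y=0$ and then $\phi=0$. If $\lambda=0$, we may take $\phi$ real. Then $y_j\phi$ is convex on group $j$, so $0\ge\langle L\phi,\phi\rangle\ge K\|y\|^2$. Thus $\phi$ is a constant that vanishes at the leaders. The delay-free matrix is therefore Hurwitz.

Next let $f=d-Ky$ and $\lambda=i\omega$. Squaring (12) gives $\omega^2\|y\|^2\le2\operatorname{Re}\langle i\omega y,d\rangle$. So the delay-free transfer function from $d$ to $\dot y$ has norm at most $2$ on the imaginary axis. It is proper and rational, so its norm on the line $\operatorname{Re}\lambda=-\delta$ is at most $2+o(1)$ as $\delta\to0$.

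Now repeat the small-gain argument of Lemma 5(ii) around the delay-free system, with $p_j=y_j(t)-y_j(t-\tau_j(t))$. Here $\|p\|_{\delta,t}\le\tau_M\mathrm e^{\delta\tau_M}\|\dot y\|_{\delta,t}$. Since $2K\tau_M<1$, the loop gain is below one for small $\delta>0$. ∎

## VII. Examples

**The parameters of [1].** For one leader with $a=10$ and $K=1$, the example in [1] uses $\tau_M=0.01$ and reports the decay rate $0.6$. For $K=1$, Theorem 9 gives stability up to $\tau_M=1.2$, for every $a$ and every partition. The rate guaranteed at that delay is much smaller, and we have not optimized $c$.

**A second leader destroys the deployment.** Take $r=\pi$ in (9), with

$$K=1,\qquad\omega=1+\frac1{\cosh\pi},\qquad a=\frac\omega8\approx0.136,\qquad\tau=\frac\pi{2\omega}\approx1.446.$$

With one leader the system is exponentially stable, since $K\tau<\pi/2$. With leaders at $\pi/2$ and $3\pi/2$ it has the undamped solution

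$$e(x,t)=(-1)^j\operatorname{Re}\Big[\mathrm e^{i\omega t}\Big(1+\frac{\cosh\big(2(1+i)(x-x_j)\big)}{\cosh\pi}\Big)\Big],\qquad x\in\Omega_j.$$

The two halves of the ring oscillate in opposite phase.

**Leaders cannot be placed anywhere in their arcs.** Take an odd number $m\ge3$ of equal arcs, no delay, and each leader at the left end of its arc. Let $\theta=\pi-\pi/m$ and $r=\Delta\sqrt{\omega/(2a)}$. Integrate the kernel $\mathrm e^{-s|x|}/(2as)$ over the arcs and sum the two geometric series. This shows that $(\mathrm e^{ij\theta})_j$ is an eigenvector of $G(i\omega)$, with eigenvalue

$$\frac{1+\mathrm e^{-i\theta}}{2i\omega}\cdot\frac{\Gamma(r)-1}{\Gamma(r)-\cos\theta}=-\frac{\sin\frac\pi{2m}}{\omega}\,\mathrm e^{i\pi/(2m)}\,\frac{\Gamma(r)-1}{\Gamma(r)+\cos\frac\pi m}.$$

For $\pi\le r\le5\pi/4$ we have $|\Gamma|>11$, so the last quotient stays within $1/5$ of $1$. Its argument is zero at $r=\pi$. At $r=5\pi/4$ we have $\operatorname{Im}\Gamma<0$, so its argument has a negative limit as $m\to\infty$.

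For large odd $m$, the argument therefore equals $-\pi/(2m)$ at some $r$. The eigenvalue is then $-1/K$ for some $K>0$, and the closed loop has an undamped oscillation. So Theorem 4 does not extend to arbitrary positions of the leaders within their arcs.

## VIII. Conclusion

For the linear ring model with midpoint leaders and a common gain, stability can be guaranteed from the product of gain and delay alone. The diffusion and the longest arc enter the bound on the speed of convergence. Using several leaders lowers the worst-case margin for constant delays from $\pi/2$ to $\kappa\approx1.44$. Two leaders already attain this loss, and no number of leaders or choice of arcs makes it larger. For time-varying delays the corresponding margin lies in $[6/5,\kappa]$. Its exact value, and the exact margins of the finite ring, remain open.

## References

[1] J. Wei, E. Fridman, A. Selivanov and K. H. Johansson, "Multi-agent deployment under the leader displacement measurement: a PDE-based approach," *Proc. European Control Conference*, 2019, 2424–2429. arXiv:1903.09193.

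[2] E. Fridman and A. Blighovsky, "Robust sampled-data control of a class of semilinear parabolic systems," *Automatica* 48 (2012), 826–836.

[3] A. Azouani and E. S. Titi, "Feedback control of nonlinear dissipative systems by finite determining parameters: a reaction-diffusion paradigm," *Evol. Equ. Control Theory* 3 (2014), 579–594. Equation number as in arXiv:1301.6992.

[4] J. Wei, E. Fridman and K. H. Johansson, "A PDE approach to deployment of mobile agents under leader relative position measurements," *Automatica* 106 (2019), 47–53.

[5] M. Terushkin and E. Fridman, "Network-based deployment of nonlinear multi agents over open curves: a PDE approach," *Automatica* 129 (2021), 109697.

[6] A. E. Diegel, X. Li and L. G. Rebholz, "Analysis of continuous data assimilation with large (or even infinite) nudging parameters," arXiv:2408.00396.

[7] M. Gesho, E. Olson and E. S. Titi, "A computational study of a data assimilation algorithm for the two-dimensional Navier–Stokes equations," arXiv:1505.01234.

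[8] P.-A. Bliman and G. Ferrari-Trecate, "Average consensus problems in networks of agents with delayed communications," *Automatica* 44 (2008).

[9] I. Lestas and G. Vinnicombe, "Scalable decentralized robust stability certificates for networks of interconnected heterogeneous dynamical systems," *IEEE Trans. Automat. Control* 51 (2006).

[10] C.-Y. Kao and B. Lincoln, "Simple stability criteria for systems with time-varying delays," *Automatica* 40 (2004).

[11] K. Gu, Y. Zhang and S. Xu, "Small gain problem in coupled differential-difference equations, time-varying delays, and direct Lyapunov method," *Int. J. Robust Nonlinear Control* 21 (2011).

[12] L. de Simon, "Un'applicazione della teoria degli integrali singolari allo studio delle equazioni differenziali lineari astratte del primo ordine," *Rend. Sem. Mat. Univ. Padova* 34 (1964).

[13] A. Bensoussan, G. Da Prato, M. C. Delfour and S. K. Mitter, *Representation and Control of Infinite Dimensional Systems*, 2nd ed., Birkhäuser, 2007.

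[14] N. D. Hayes, "Roots of the transcendental equation associated with a certain difference-differential equation," *J. London Math. Soc.* 25 (1950).
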